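# Restless Hidden Markov Model Multiarm Bandits: Sharp Asymptotics for Beam Scheduling With Slowly Moving Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—One beam is shared among a fixed number of independent finite-state targets, which are measured in noise and keep moving while unobserved. We solve this restless hidden Markov model (HMM) bandit problem to leading order for transition matrices $I+\epsilon Q$ as $\epsilon\to0$. We assume that the model is known, that each generator $Q$ is irreducible, and that different states of a target have different observation distributions. Unless one target is always cheapest, the least excess cost per step over a scheduler that sees all states is either $(C+o(1))\epsilon^{m/(m+1)}$ or $(C'+o(1))\epsilon\log(1/\epsilon)$. The costs and transition graphs determine the regime and the integer $m$. The constant $C$ is a weighted sum of values of one-target control problems, and $C'$ is explicit. For two-state targets with distinct costs, a closed-form index rule attains the optimal constant.**

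***Index Terms*—Beam scheduling, change detection, hidden Markov models, index policies, restless bandits.**

## I. Introduction and Problem Formulation

Consider a radar that can point its beam at one of $P$ targets at each time instant. Krishnamurthy and Evans [1] made this a classical bandit problem by freezing the estimates of the unobserved targets, and they studied the resulting Gittins index. They gave slow target motion as a reason for freezing, and they noted that the decoupled solution is lost without it. This paper addresses the problem that they set aside: *How should the beam be scheduled when the targets move slowly but never stop?*

This is a restless bandit problem [2], and such problems are PSPACE-hard in general [3]. Under additional conditions, Whittle's index is asymptotically optimal when the numbers of arms and beams grow together [4]. For perfectly observed two-state arms, the index has a closed form [5] and a constant-factor approximation is known [6]. Noisy two-state arms are studied in [7] and [8]; see [9] for a survey.

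When noisy rewards are observed, switching-bandit algorithms [10] and the entropy-rate bound of [11] give regret per step of order $\sqrt\epsilon$, up to logarithmic factors. These bounds do not identify the optimal performance of a given model. For stationary bandits that is done by the Lai–Robbins theorem [12], and for filtering a slow chain without control it is done in [13]. To our knowledge, no counterpart was known for slowly moving HMM arms.

We borrow several ideas. Periodic reinitialization is suggested in [1]. Sampling when the posterior odds cross a threshold is familiar from change detection with costly observations [14], [15]. We also use the change-of-measure method of [12] and [16], the CUSUM test [17], and ladder duality for random walks [18].

### A. Restless HMM Multiarm Bandit Problem

The states $s_k^{(p)}$, $p=1,\dots,P$, $P\ge2$, are independent stationary Markov chains on finite sets, with transition matrices
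$$A^{(p)}=I+\epsilon Q^{(p)}.$$
*Every target moves at every step.* At time $k$, a policy $\mu$ chooses a target $u_k$ using the earlier observations. If $u_k=p$ and $s_k^{(p)}=i$, it incurs the cost $R_p(i)$ and observes a symbol $y$ from a finite alphabet with probability $B^{(p)}(i,y)$. (In [1], the observation refers to the next state. That convention changes the cost per step by $O(\epsilon)$.)

We assume throughout that the model is known, that each $Q^{(p)}$ is an irreducible generator, and that the rows of each $B^{(p)}$ are distinct. Zero entries are allowed.

The *regret per step* over a horizon $H$ is
$$\rho_H(\mu)=\frac1H\,\mathbf E\sum_{k<H}\Big[R_{u_k}\big(s_k^{(u_k)}\big)-\min_pR_p\big(s_k^{(p)}\big)\Big].$$
Let $\rho_H^*=\inf_\mu\rho_H(\mu)$. Minimizing regret is the same as minimizing cost.

All limits are taken as $\epsilon\to0$ with $P,Q,B,R$ fixed. We write $h=\log(1/\epsilon)$, and $c$ denotes positive constants that depend on the model.

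### B. Slow Dynamics and the Bandit Approximation

Slow motion does not justify freezing over long horizons. Let target 1 have constant cost $1/2$. Let target 2 be perfectly observed, with costs 0 and 1 and both jump rates equal to one. For a fixed discount factor and small $\epsilon$, the frozen Gittins rule abandons target 2 permanently once it sees the costly state. Its long-run regret is $1/4$, whereas we will show that the optimum is asymptotic to $\sqrt{\epsilon/8}$.

What matters is how quickly an ignored target can become the best one. For a joint state $s$, let
$$M_p=\min_{q\ne p}R_q(s^{(q)}).$$
For a level $M<R_p(i)$, let $m_p(i,M)$ be the least number of transitions of $Q^{(p)}$ leading from $i$ to a state of cost strictly below $M$. It is $\infty$ if there is no such state.

The *overtaking distance* $m$ is the minimum of $m_p(i,M)$ over all $p$, all $i$, and all possible values $M<R_p(i)$ of $M_p$. If $m<\infty$, call target $p$ *active* in $s$ when $R_p(s^{(p)})>M_p$ and $m_p(s^{(p)},M_p)=m$.

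### C. Summary of Main Results

1) Section II states Theorem 1, which gives the leading term of $\rho_H^*$ for every model above, and proves the lower bounds. When $m<\infty$, the problem decouples across targets to leading order.
2) Section III gives schedulers that attain these bounds. Theorem 2 shows that an explicit index rule does so for two-state targets with distinct costs.
3) Section IV evaluates the constants in examples.

## II. Decoupled Solution for Slowly Moving Targets

### A. Solution Methodology

Suppose that $m<\infty$, and put
$$\tau=\epsilon^{-m/(m+1)},\qquad\text{so that}\qquad \tau(\epsilon\tau)^m=1.$$
An active target that is ignored for $\tau$ steps accumulates expected regret of order one, comparable to the price of looking at it. We therefore proceed in three steps.

1) Define a one-target inspection problem, free of $\epsilon$, with time measured in units of $\tau$.
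2) Obtain a lower bound by revealing the joint state at regular intervals.
3) Match the bound by running the one-target strategies side by side.

The case $m=\infty$ needs a separate argument.

### B. One-Target Inspection Problem

Fix a target, whose index we omit, and a pair $(i,M)$ with $m_p(i,M)=m<\infty$. Let $d(j)$ be the least number of transitions from $i$ to $j$. On the states with $d(j)\le m$, define
$$G(l,j)=Q(l,j)\,1\{d(j)=d(l)+1\}.$$
Then $G^{m+1}=0$.

The state of the inspection problem is a nonnegative row vector $z$, initially the unit vector $e_i$. It evolves as follows.

- Between probes, $\dot z=zG$, and cost accrues at rate $\ell(z)=\sum_j(M-R(j))^+z(j)$.
- A *probe* takes no time and costs $\delta=R(i)-M$. It draws $y$ from $B(i,\cdot)$ and multiplies each $z(j)$ by $B(j,y)/B(i,y)$.

Informally, $(\epsilon\tau)^{d(j)}z(j)$ is the posterior odds of $j$ against $i$.

A *strategy* is a sequence of probe times $t_1\le t_2\le\cdots$, each determined by the earlier outcomes and possibly by independent randomization. Write $\mathbf E_0$ for expectation and $|z|=\sum_jz(j)$. Let $v(T)$ be the infimum of the expected cost on $[0,T]$.

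*Lemma 1:*

a) Let $\zeta\le T$ be deterministic, or the minimum of $T$ and the time of the $D$th probe. From any initial vector $z_0\ge0$, we have $\mathbf E_0|z_\zeta|\le c(1+T)^m|z_0|$.

b) Let $0<\theta\le1$. Probing repeatedly until $z(j)\le\theta$ for all $j\ne i$ takes at most $c(1+\log(1+|z|/\theta))$ probes on average.

c) The limit $\lambda=\lambda_p(i,M)=\lim_{T\to\infty}v(T)/T$ exists in $(0,\infty)$. For $T\ge2$,
$$v(T)\le\lambda T\le v(T)+c\log T.$$

*Proof:* a) The vector $z_te^{(T-t)G}\ge z_t$ is constant between probes. A probe does not increase its conditional mean, because each likelihood ratio has mean at most one. The entries of $e^{TG}$ are $O((1+T)^m)$.

b) Distinct rows give $\sigma=\max_{j\ne i}\sum_y\sqrt{B(i,y)B(j,y)}<1$. Apply Markov's inequality to $\sqrt{z(j)}$. More than $n$ probes are needed with probability at most $\sum_j\sigma^n\sqrt{z(j)/\theta}$. Truncate this bound at one and sum over $n$.

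c) For fixed probes, $z$ depends linearly and monotonically on its initial value, and $z\ge e_i$ always holds. Hence $v$ is superadditive, and $\lambda=\sup_Tv(T)/T$. A deterministic strategy either probes in $[0,T]$ with certainty or never does, so $v(T)>0$.

For the upper bound, repeat a strategy of cost at most $v(T)+1$. After each period, apply b) with $\theta=T^{-m-1}$. By a) and Jensen's inequality, this costs $O(\log T)$. By a) and linearity, the remaining coordinates of size at most $\theta$ add $O(1)$ to the cost of the next period. □

### C. Closed Form for a Single Cheaper Neighbor

Suppose that $m=1$ and that exactly one state $j$ with $q=Q(i,j)>0$ has $\Delta=M-R(j)>0$. Only the scalar $z=z(j)$ then matters.

Let $\Lambda_n$ be the product of $n$ independent ratios $B(j,y)/B(i,y)$, with $y$ drawn from $B(i,\cdot)$. Put $N=\min\{n\ge1:\Lambda_n<1\}$ and $W=\Lambda_N$. The argument for Lemma 1b) gives $\mathbf EN<\infty$. Define
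$$\kappa=\frac{\mathbf EN\;\mathbf E(1-W^2)}{(\mathbf E(1-W))^2},\qquad w=\frac{2q\,\mathbf EN}{\mathbf E(1-W^2)}.\tag{1}$$

*Lemma 2:* In this case $\lambda=\sqrt{2q\kappa\delta\Delta}$. The strategy that probes while $z\ge b=\sqrt{w\delta/\Delta}$ costs at most $\lambda T$ on $[0,T]$.

*Proof:* Put $\bar\lambda=\sqrt{2q\kappa\delta\Delta}$ and $\phi(x)=1-((1-x)^+)^2$. With independent copies $W_r$ of $W$, define
$$F(x)=\mathbf EN\sum_{r\ge0}\mathbf E\,\phi(xW_1\cdots W_r),\qquad \psi(x)=F(x)-\mathbf EF(x\Lambda_1).$$
Since $\phi(x)\le\min(2x,1)$ and $\mathbf EW<1$, we have $F(0)=0$ and $F(x)=O(1+\log(1+x))$. Also, $F$ is concave, nondecreasing and continuously differentiable, with $F'(0)<\infty$.

The series defining $F$ runs over the strict descending ladder epochs of $\Lambda_n$. Let $N^+=\min\{n\ge1:\Lambda_n\ge1\}$. Reversing the order of the factors [18, ch. XII] gives
$$F(x)=\mathbf EN\;\mathbf E\sum_{0\le n<N^+}\phi(x\Lambda_n),\qquad \mathbf EN=1/\mathbf P(N^+=\infty).$$
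Terms with $\Lambda_n=0$ vanish. Shifting the sum by one step yields
$$\psi(x)=\mathbf EN\,\big(\phi(x)-\mathbf E[\phi(x\Lambda_{N^+});N^+<\infty]\big).$$
Now $\phi$ is nondecreasing and equals one on $[1,\infty)$. Using Jensen's inequality for the lower bound, we obtain
$$\psi\text{ is continuous},\qquad0\le\psi\le1,\qquad\psi(x)=1\ \text{ for }x\ge1.\tag{2}$$

Next, $\phi'(x)\ge2(1-x)$, with equality on $[0,1]$. Summing geometric series gives
$$F'(x)\ge2\,\mathbf EN\left[\frac1{\mathbf E(1-W)}-\frac{x}{\mathbf E(1-W^2)}\right],$$
again with equality on $[0,1]$. For $f(z)=\delta F(z/b)$, this reads
$$qf'(z)+\Delta z\ge\bar\lambda,\qquad\text{with equality for }z\le b.\tag{3}$$

Let $\zeta$ be the minimum of $T$ and the time of the $D$th probe. By (2) and (3), the expected cost up to $\zeta$ is at least $\bar\lambda\mathbf E_0\zeta-\mathbf E_0f(z_\zeta)$, with equality for the threshold strategy. Lemma 1a) gives $0\le\mathbf E_0f(z_\zeta)=O(\log T)$. Let $D\to\infty$ and then $T\to\infty$. □

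### D. Characterization of the Optimal Regret

Let $U=\min_p\max_iR_p(i)$. Call $p$ a *contender* if $\min_iR_p(i)<U$.

*Lemma 3:* If $m=\infty$, then either one target is cheapest in every joint state, or there are at least two contenders and the costs of every contender take exactly the same two values $V<U$.

*Proof:* By irreducibility, no possible value of $M_p$ lies strictly between $\min R_p$ and $\max R_p$. Any cost value at most $U$ of a target $q\ne p$ is a possible value of $M_p$: put the remaining targets in their costliest states. Since some target has maximum cost $U$, every contender has maximum cost $U$.

If there is just one contender, it is always cheapest. If there is none, some target has constant cost $U$ and is always cheapest. Otherwise, take contenders $p\ne q$. Each value $R_q(i)<U$ is at most $\min R_p$. By symmetry, all such values coincide. □

In the two-level case, call a state of a contender *near* if it costs $V$ and *far* if it costs $U$. Put
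$$I_p(j,i)=\sum_yB^{(p)}(j,y)\log\frac{B^{(p)}(j,y)}{B^{(p)}(i,y)},\qquad \omega_p(i)=\sum_{j\text{ far}}\frac{Q^{(p)}(i,j)}{I_p(j,i)}$$
for near states $i$, with $1/\infty=0$.

We can now state the main result. Expectations over $s$ refer to the stationary law.

**Theorem 1:** Under the assumptions of Section I-A, the following hold as $\epsilon\to0$, uniformly in $H\ge1/\epsilon$. In each case, one policy attains the bound for all such $H$.

1) If $m<\infty$, then $\rho_H^*=(C+o(1))\,\epsilon^{m/(m+1)}$, where
$$C=\sum_{p=1}^P\mathbf E\big[\lambda_p(s^{(p)},M_p)\,1\{p\text{ is active}\}\big]>0.\tag{4}$$

2) If $m=\infty$ and no target is always cheapest, then $\rho_H^*=(C'+o(1))\,\epsilon\log(1/\epsilon)$, where
$$C'=(U-V)\,\mathbf E\Big[1\{\text{at least two contenders are near}\}\min_{p\text{ near}}\omega_p(s^{(p)})\Big].\tag{5}$$
We have $C'>0$ if all observation probabilities are positive.

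3) If one target is always cheapest, then $\rho_H^*=0$.

*Remark:* Formula (4) involves at most $S^2$ one-target problems, where $S$ is the sum of the state-space sizes. No dynamic program on the product space is needed.

If different targets share no cost value, then either $m=1$ or case 3) holds. The other regimes arise from shared costs, as with identical targets.

The theorem also covers the long-run average. It covers the normalized discounted regret when $1-\beta=o(\epsilon)$, since that quantity equals $(1-\beta)^2\sum_H\beta^{H-1}H\rho_H(\mu)$.

Case 3) is immediate. For the positivity of $C'$, put two contenders in near states that have a far neighbor, and put the other contenders in far states. We prove the lower bounds next and the upper bounds in Section III.

### E. Lower Bounds

Divide time into blocks of $n=o(1/\epsilon)$ steps, and reveal the joint state $s$ at the start of each block. This can only help the scheduler, so it suffices to bound the expected regret of one block given $s$. Let $\mathbf P_0$ be the law of the block when no target moves.

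*1) The case $m<\infty$:* Fix $T$, and take $n=\lfloor T\tau\rfloor$. Let $M$ be the smallest cost in $s$.

For active $p$, let $\hat z_k^{(p)}$ be the discrete version of $z$. It starts at the unit vector of $s^{(p)}$. At each step it is multiplied by the likelihood ratios, if $p$ is observed, and then by $I+G/\tau$.

At step $k$, retain only the following disjoint scenarios.

- Nothing has moved. The regret is at least $\sum_{p\text{ active}}\delta_p1\{u_k=p\}$.
- One active target $p$ has made exactly $m$ jumps and reached a state $j$ cheaper than $M$, and nothing else has moved. The regret is at least $(M-R_p(j))1\{u_k\ne p\}$.

A trajectory of the second kind has probability $(1-o(1))\epsilon^m$ times the product of its rates. Change measure to $\mathbf P_0$ and use $\epsilon^m=\tau^{-m-1}$. The expected regret of the block is at least $(1-o(1))\sum_{p\text{ active}}Y_p$, where
$$Y_p=\mathbf E_0\sum_{k<n}\Big[\delta_p1\{u_k=p\}+\tau^{-1}\ell_p(\hat z_k^{(p)})1\{u_k\ne p\}\Big].$$

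We claim that $Y_p\ge v_p(T)-o(1)$. We may assume that $Y_p\le v_p(T)$. Under $\mathbf P_0$, the observations of other targets are merely independent randomization.

Build an inspection strategy that probes at time $k/\tau$ whenever $u_k=p$, until it has made $D$ probes. After the $D$th probe, it applies Lemma 1b) with $\theta=1$ and then never probes again.

For fixed $D$ and $T$, all likelihood ratios up to the $D$th probe are bounded. The cost up to that probe is therefore at most $Y_p+O_{D,T}(1/\tau)$.

The $D$th probe occurs with probability at most $v_p(T)/(\delta_pD)$. The subsequent expected cost, given $z$, is at most $c_T(1+\log(1+|z|))\le c_T(1+\sqrt{|z|})$. By Lemma 1a) and Cauchy–Schwarz, it contributes $O_T(D^{-1/2})$. Thus
$$v_p(T)\le Y_p+O_{D,T}(1/\tau)+O_T(D^{-1/2}),$$
which proves the claim. Divide by $n$, average over $s$, and let $T\to\infty$ after $\epsilon\to0$. This gives the lower bound in case 1).

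*2) The case $m=\infty$:* Take $n=\lfloor1/(\epsilon h)\rfloor$ and $0<\alpha<1/2$. Suppose that at least two contenders are near in $s$.

Fix a near contender $p$ and a far state $j$ with $Q^{(p)}(s^{(p)},j)>0$ and $I=I_p(j,s^{(p)})<\infty$. For $1\le k<n$, let $\mathbf P_k$ be the law when $p$ jumps to $j$ just before step $k$ and nothing else moves in the block.

Let $N_k$ count the observations of $p$ from step $k$ to the end of the block. Under $\mathbf P_k$, the regret is at least $(U-V)N_k$, because another contender remains near.

Put $r=\lfloor(1-2\alpha)h/I\rfloor$. The log-likelihood ratio of $\mathbf P_k$ to $\mathbf P_0$ is the sum of the first $N_k$ terms of an i.i.d. sequence with mean $I$. By the strong law, its first $r$ partial sums are all at most $(1-\alpha)h$ with probability $1-o(1)$. Hence, uniformly in $k$,
$$\mathbf P_k(u_k=p,\ N_k\le r)\le\epsilon^{\alpha-1}\,\mathbf P_0(u_k=p,\ N_k\le r)+o(1).$$

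On any sample path, at most $r$ values of $k$ satisfy both $u_k=p$ and $N_k\le r$. The right side therefore sums over $k$ to $o(n)$. Also, $\mathbf P_k(u_k=p)=\mathbf P_0(u_k=p)$. It follows that
$$\sum_k\mathbf E_kN_k\ge r\Big(\sum_k\mathbf P_0(u_k=p)-o(n)\Big).$$

Each scenario has probability $(1-o(1))\epsilon Q^{(p)}(s^{(p)},j)$. Sum over $p$ and $j$, and add the scenario with no jumps. The expected regret is at least
$$(1-o(1))(U-V)\sum_k\Big[\mathbf P_0(u_k\text{ is not near})+(1-2\alpha)\epsilon h\sum_{p\text{ near}}\mathbf P_0(u_k=p)\,\omega_p(s^{(p)})\Big]-o(n\epsilon h).$$
For small $\epsilon$, each bracket is at least $(1-2\alpha)\epsilon h\min_{p\text{ near}}\omega_p(s^{(p)})$. Average over $s$ and let $\alpha\to0$. This gives the lower bound in case 2). □

## III. Asymptotically Optimal Beam Scheduling

To *classify* a target from $L$ observations, choose the row of $B^{(p)}$ closest to their empirical distribution. If the target does not move, Hoeffding's inequality bounds the error probability by $O(e^{-cL})$. Fix $L_0=O(h)$ large enough to make this probability at most $\epsilon^2$.

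*Lemma 4:* Suppose that a policy runs in consecutive blocks of at most $(1+o(1))n$ steps, where $\epsilon n\to0$. Suppose that, given the past and the joint state $s$ at its start, each block has expected length $(1-o(1))n$ and expected regret at most $(\chi(s)+o(1))ng$. Here $\chi\ge0$ is fixed and $g=g(\epsilon)$. Then $\rho_H\le(\mathbf E\chi(s)+o(1))g$, uniformly in $H\ge1/\epsilon$.

*Proof:* With probability $1-o(1)$, nothing moves during a block. Its expected regret is thus at most the expectation of $g\sum_{k\in\text{block}}(\chi(s_k)+o(1))$. The blocks that start before $H$ cover at most $H+O(n)$ steps. Sum over them and use stationarity. □

### A. Scheduling With Finite Overtaking Distance

Put $T=\lceil h^2\rceil$, $D=T^2$ and $n=\lceil T\tau\rceil$. For each relevant triple $(p,i,M)$, choose off-line an inspection strategy with cost at most $\lambda_p(i,M)T+1$ on $[0,T]$. When Lemma 2 applies, its threshold strategy may be used.

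**Algorithm 1** (repeat the following block)

1. *Reinitialize.* Classify every target from $L_0$ observations. For the estimated joint state, let $M$ be the smallest cost and $\mathcal O$ the set of targets attaining it. Determine the active targets.
2. *Track for $n$ steps, numbered from zero.* At step $k$, observe $p$ if $k\equiv p\pmod{2P}$, $p$ is active, and its next probe time satisfies $\tau t_r\le k$. Pass the result to its inspection strategy. At all other steps, observe the members of $\mathcal O$ cyclically.
3. *Raise an alarm and end the block* in either of two cases:
   - A successive batch of $L_0$ observations of a member of $\mathcal O$ is classified differently from its estimate.
   - An active target makes its $D$th probe, or returns a symbol that is impossible in its estimated state.

*Proof of the upper bound in Theorem 1, case 1):* Call a term *negligible* if it is $O(\epsilon nh^c)$ for some constant $c$. Such terms tend to zero. A block has regret $O(n)$, so any event of probability $O(\epsilon h^c)$ contributes negligibly.

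Reinitialization has regret $O(h)=o(T)$. A jump or an error during it has probability $O(\epsilon h)$. We may therefore suppose that tracking begins in $s$, with correct estimates.

*Jumps in $\mathcal O$.* Such a jump has probability $O(\epsilon n)$. Each member of $\mathcal O$ is observed at least once every $2P$ steps. An alarm thus follows within $O(h)$ steps, except with conditional probability $O(\epsilon h)$. The expected regret after such a jump is negligible.

*Probes.* There are at most $PD$ probes. If nothing moves, their expected regret is at most $\sum_p\delta_p\mathbf E_0[\text{number of probes of }p]$. The event that something moves adds $O(\epsilon nD)$.

*Other steps.* Before a member of $\mathcal O$ jumps, any other step has regret at most
$$\sum_{p\notin\mathcal O}\big(M-R_p(s_k^{(p)})\big)^+.$$
An inactive target needs at least $m+1$ jumps to contribute. Its total contribution is $O(n(\epsilon n)^{m+1})=O(\epsilon nT^{m+1})$, which is negligible.

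Now fix an active target $p$. Let $Z_p$ be the sum of its terms until its own alarm or until step $n$. Ignoring the other alarms only increases this sum. Its $r$th probe takes place between times $\tau t_r$ and $\tau t_r+2PD$.

Compare this with an ideal experiment. There the target is a continuous-time chain $X$ with generator $\epsilon Q^{(p)}$, and the probes occur exactly at the times $\tau t_r$. Since $e^{\epsilon Q}=I+\epsilon Q+O(\epsilon^2)$, the two chains can be coupled to agree at all relevant integer times, except with probability $O(\epsilon^2n)$. Use the same independent noise variable for the $r$th probe in both experiments.

The ideal probe times are stopping times. Hence the probability that $X$ jumps within $2PD$ steps after one of them is $O(\epsilon D^2)$. Outside these two exceptional events, the observations agree, and
$$Z_p\le\int_0^{\tau\zeta}(M-R_p(X_t))^+dt+O(D)\cdot\#\{\text{jumps of }X\}.$$
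Here $\zeta$ is the minimum of $T$ and the scaled time of the ideal alarm. The last term has negligible expectation.

Solving the linear dynamics of Section II-B expresses $z_t(j)$ as a sum over the shortest paths from $i$ to $j$. Each path contributes the product of its rates times the likelihood ratio of the probes, integrated over its jump times in $[0,t]$. In scaled time, a path of $X$ with $m$ jumps has density at most $(\epsilon\tau)^m$ times the product of its rates. No symbol impossible in state $i$ occurs before $\zeta$. A change of measure therefore gives
$$\mathbf E\big[(M-R_p(X_{\tau t}))^+;\,t<\zeta\big]\le(\epsilon\tau)^m\,\mathbf E_0\ell_p(z_t)+O((\epsilon n)^{m+1}).$$
Integrate and use $\tau(\epsilon\tau)^m=1$. Up to negligible terms, $\mathbf EZ_p$ is at most the running cost of the inspection strategy.

The expected regret of the block is thus at most
$$\sum_{p\text{ active}}\lambda_pT+o(T)=\Big(\sum_{p\text{ active}}\lambda_p+o(1)\Big)\frac n\tau.$$
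An inspection strategy uses $O(T)$ probes on average, so an alarm has probability $O(\epsilon n)+O(T/D)=o(1)$. Lemma 4 with $g=1/\tau$ completes the proof. □

### B. Scheduling With Two Cost Levels

A reinitialization of length $L_0$ is now too expensive. Put $L=\lceil h^{1/3}\rceil$ and $n=\lfloor1/(\epsilon L)\rfloor$. Only contenders are observed.

**Algorithm 2** (repeat the following block)

Classify each contender from $L$ observations. Then continue for at most $n$ steps in one of two modes.

- *Hold*, if some contender is estimated to be near. Among these, choose $p$, with estimated state $i$, to minimize $\omega_p(i)$. Observe only $p$. End the block when, for some $j\ne i$, the likelihood ratio of $j$ to $i$ over some final segment of these observations reaches $1/\epsilon$. A symbol impossible under $i$ also ends the block.
- *Search*, otherwise. Test the contenders cyclically. A test classifies the target from $L$ observations. If the result differs from its estimate, the test classifies it again from $L_0$ new observations. A second disagreement ends the block.

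*Proof of the upper bound in Theorem 1, case 2):* The hold mode is a CUSUM test. While $p$ stays in $i$, the maximal inequality for nonnegative supermartingales bounds the false alarm probability by $O(\epsilon n)$. While $p$ stays in $j\ne i$, Wald's identity bounds the expected time to an alarm by $h/I_p(j,i)+O(1)$. If the divergence is infinite, an impossible symbol appears in $O(1)$ expected time.

In search mode, the false alarm probability is $O(n\epsilon^2)$. In either mode, therefore, the block runs to full length with probability $1-o(1)$.

The motion does not depend on the policy. We may thus condition on the contenders' trajectories over the maximal block length. Let $J$ be their total number of jumps.

Whatever the estimates are, the expected regret after classification is $O(h)(1+J)$. In hold mode, regret accrues only while $p$ is in a far state, and each such sojourn contributes $O(h)$. In search mode, it accrues only while some contender is near. During such an interval without jumps, each complete cycle lasts $O(h)$ steps and ends the block with probability at least $1/2$.

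It follows that $J\ge2$ contributes $O(h(\epsilon n)^2)=O(h/L^2)$. A jump or an error during the initial classification contributes $O(h(\epsilon L+e^{-cL}))$. The classification itself contributes $O(L)$. All these terms are $o(\epsilon nh)$, since $\epsilon nh\sim h^{2/3}$.

It remains to consider correct estimates and $J\le1$. If $J=0$, there is no further regret. Suppose that $J=1$.

In search mode, regret arises only if the jumping contender becomes near. Each subsequent test of it ends the block with probability $1-o(1)$. A test of an unchanged contender has expected length $L+O(he^{-cL})$. The test in progress at the jump has expected remaining regret $O(L+h^2e^{-cL})$. The regret is therefore $O(L)=o(h)$, and this scenario has probability $O(\epsilon n)$.

In hold mode, regret arises only if $p$ jumps to a far state $j$ while another contender is near. That jump has probability at most $\epsilon nQ^{(p)}(i,j)$, and its expected regret is at most $(U-V)(h/I_p(j,i)+O(1))$.

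Sum over $j$ and apply Lemma 4 with $g=\epsilon h$. This gives (5) and completes the proof of Theorem 1. □

### C. A Closed-Form Index for Two-State Targets

Suppose now that each target has a *near* state of cost $a_p$ and a *far* state of cost $c_p>a_p$. Let $q_p$ and $q_p'$ be the rates from far to near and from near to far. Define $\kappa_p$ and $w_p$ by (1), with $i$ far and $j$ near.

Let $x_k^{(p)}$ be the posterior odds of near to far before step $k$. The odds of the observed target are multiplied by the likelihood ratio. The odds of *all* targets then pass through the HMM predictor
$$x\mapsto\frac{(1-\epsilon q_p')x+\epsilon q_p}{\epsilon q_p'x+1-\epsilon q_p}.$$
Define the index
$$\gamma_p(x)=\frac{a_px^2+c_p\,\epsilon w_p}{x^2+\epsilon w_p}.\tag{6}$$
This is the conditional mean cost with the odds $x$ replaced by $x^2/(\epsilon w_p)$.

**Theorem 2:** Suppose that all targets have two states and that the $2P$ costs are distinct. Steer the beam to a target with the smallest index $\gamma_p(x_k^{(p)})$, breaking ties in a fixed order. Uniformly in $H\ge1/\epsilon$, this rule has regret $(C+o(1))\sqrt\epsilon$, where
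$$C=\sum_p\frac{q_p'}{q_p+q_p'}\;\mathbf E\Big[\sqrt{2q_p\kappa_p(c_p-M_p)(M_p-a_p)}\;;\ a_p<M_p<c_p\Big].\tag{7}$$
No policy has a smaller coefficient of $\sqrt\epsilon$.

*Remark:* The rule needs $O(P)$ operations per step and no reinitialization.

*Proof:* The lower bound follows from Theorem 1 and Lemma 2. For the upper bound, write $\langle Z\rangle=H^{-1}\sum_{k<H}\mathbf EZ_k$ and $z=x^{(p)}/\sqrt\epsilon$. Let $F$ and $\psi$ be the functions of Lemma 2 for target $p$.

*Step 1: two basic relations.* Given the observations, the targets are independent. Let $Z$ be a bounded function of the past observations and the other targets' current states. Then
$$\langle1\{p\text{ near}\}Z\rangle=\sqrt\epsilon\,\langle1\{p\text{ far}\}zZ\rangle.\tag{8}$$

Next, fix $b>0$ and a set $\mathcal A$ of joint states in which $p$ is far. The potential $1_{\mathcal A}F(z/b)$ is $O(h)$, since $x^{(p)}=O(1/\epsilon)$. Let $\tilde z$ be the value of $z$ after the measurement update.

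On $\mathcal A$, that update lowers $F(z/b)$ in conditional mean by $\psi(z/b)1\{u=p\}$. Prediction gives a value at most $(\tilde z+q_p\sqrt\epsilon)/(1-\epsilon q_p)$. By concavity and $yF'(y)\le F(y)$, it raises $F$ by at most $(q_p\sqrt\epsilon/b)F'(\tilde z/b)+O(\epsilon h)$. Changes of the joint state contribute $O(\epsilon h)$ in mean. Telescoping yields
$$\big\langle1_{\mathcal A}1\{u=p\}\psi(z/b)\big\rangle\le\frac{q_p\sqrt\epsilon}{b}\big\langle1_{\mathcal A}F'(\tilde z/b)\big\rangle+O(\epsilon h).\tag{9}$$
In particular, (2) shows that for each fixed $\theta>0$,
$$\langle1\{p\text{ far},\ u=p,\ z\ge\theta\}\rangle=O(\sqrt\epsilon).\tag{10}$$

*Step 2: classification of steps.* For $a_p<M<c_p$, put
$$b_p(M)=\sqrt{w_p(c_p-M)/(M-a_p)},\qquad\mathcal A_{p,M}=\{p\text{ far},\ M_p=M\}.$$
Then $\gamma_p\le M$ exactly when $z\ge b_p(M)$.

Fix $\xi>0$ smaller than every gap between costs. Let $o$ be the cheapest target and $M_*$ its cost. We distinguish three kinds of steps.

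- A *miss* has $\gamma_o>M_*+\xi$. Then $o$ is near and its scaled odds are below $b_o(a_o+\xi)$. By (8), misses have frequency $O(\sqrt\epsilon)$.
- A *probe* is a step that is not a miss and has $u=p\ne o$. Then $a_p\le\gamma_p\le M_*+\xi$, which forces $a_p<M_*<c_p$. Thus $\mathcal A_{p,M_*}$ holds and $z\ge b_p(M_*+\xi)$. By (10), probes have frequency $O(\sqrt\epsilon)$.
- A *regular* step has $u=o$ and $\gamma_o\ge M_*-\xi$.

At any remaining step, $u=o$ is far and its scaled odds exceed $b_o(c_o-\xi)$, so (10) applies again. Hence nonregular steps have frequency $O(\sqrt\epsilon)$. At a regular step in $\mathcal A_{p,M}$, we have $\tilde z=z\le b_p(M-\xi)$.

*Step 3: regret.* Only misses and probes cause regret. The regret of misses is $\sum_p\langle1\{p\text{ near}\}Z_p\rangle$, where
$$Z_p=1\{a_p<M_p,\ u\ne p,\ \gamma_p>a_p+\xi\}\,\big(R_u(s^{(u)})-a_p\big).$$
Apply (8). The product $zZ_p$ is bounded, so nonregular steps contribute $O(\epsilon)$. At a regular step with $p$ far and $Z_p\ne0$, we have $R_u(s^{(u)})=M_p<c_p$. Misses therefore cost at most
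$$\sqrt\epsilon\sum_{p,M}\big\langle1_{\mathcal A_{p,M}}1_{\rm regular}\,(M-a_p)z\big\rangle+O(\epsilon).$$

A probe in $\mathcal A_{p,M}$ costs $\delta=c_p-M$. Apply (9) with $b=b_p(M)$, and put $f(z)=\delta F(z/b)$. By (2), $\psi(z/b)\ge1-o_\xi(1)$ at probes, where $o_\xi(1)\to0$ as $\xi\to0$. Since $F'$ is bounded, probes cost at most
$$(1+o_\xi(1))\sqrt\epsilon\sum_{p,M}\big\langle1_{\mathcal A_{p,M}}1_{\rm regular}\,q_pf'(z)\big\rangle+O(\epsilon h).$$

By the equality in (3) and continuity,
$$q_pf'(z)+(M-a_p)z\le\lambda_p(\text{far},M)+o_\xi(1)\qquad\text{for }z\le b_p(M-\xi).$$
Adding the two bounds gives $\rho_H\le(C+o_\xi(1))\sqrt\epsilon+O_\xi(\epsilon h)$. Let $\epsilon\to0$ and then $\xi\to0$. □

## IV. Examples

The values below are evaluations of the formulas, not simulation results. All nonzero jump rates equal one.

### A. Two-State Targets With Different Costs

Consider a binary sensor that errs with probability $\alpha<1/2$. Then $W=\alpha/(1-\alpha)$ and $\mathbf EN=1/(1-2\alpha)$, so
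$$\kappa=\frac1{(1-2\alpha)^2},\qquad w=\frac{2(1-\alpha)^2}{(1-2\alpha)^2}.$$
Following the first two targets of [1, Sec. IV-A], take costs $(-14,-3)$ with $\alpha=0.05$, and costs $(-15,-4)$ with $\alpha=0$. Formula (7) gives $C=(\sqrt{20}/0.9+\sqrt{20})/4\approx2.36$.

### B. Targets Moving in Range

Let the targets be birth–death chains whose costs increase strictly with distance. If no cost is shared between targets and no target is always cheapest, then $m=1$. Lemma 2 then gives every term of (4) in closed form.

If the targets are identical and have at least three range cells, then $m=2$, because a target must draw level before it can overtake. The optimal regret is of order $\epsilon^{2/3}$.

With noiseless measurements, each probe resets $z$ to $e_i$. Optimizing the interval between probes gives
$$\lambda=\frac{m+1}{m}\,\delta^{m/(m+1)}\left(\frac{m\,\ell(e_iG^m)}{(m+1)!}\right)^{1/(m+1)}.$$
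For two such targets with costs $0,1,2$, we obtain $\rho_H^*\sim3^{-4/3}\epsilon^{2/3}$.

### C. Identical Two-State Targets

Take $P$ identical targets with costs 0 and 1 and sensor error $0<\alpha<1/2$. Then (5) gives
$$\rho_H^*\sim\frac{1-(P+1)2^{-P}}{(1-2\alpha)\log((1-\alpha)/\alpha)}\;\epsilon\log\frac1\epsilon.$$

## V. Conclusion

For slowly moving HMM targets with distinguishable states, we have determined the leading term of the optimal regret without freezing any target. When the overtaking distance is finite, the optimum is a weighted sum of one-target values. For two-state targets with distinct costs, the index (6) attains it.

The results are asymptotic, with the model and the number of targets fixed. Outside the cases of Lemma 2 and noiseless measurement, we characterize $\lambda$ by a control problem and give no closed form. It remains open to find a stationary index for targets with more than two states, to treat states with identical observation distributions, and to let the number of targets grow as $\epsilon\to0$.
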